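# A short proof of the large deviation theorem for the $L_1$ error on partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beirlant, Devroye, Györfi and Vajda (2001) found the exponential rate of the tail of the $L_1$ distance between a distribution and its empirical measure on a partition into $m_n$ cells. We derive their theorem from one formula for binomial probabilities, which gives the upper and the lower bound together. We assume that the largest cell probability tends to zero and that $m_n/n\to0$. No large deviation theorem is invoked. We also give short proofs of their four limits for the I- and $\chi^2$-divergences, under growth restrictions on $m_n\to\infty$ and, for three of the four, with equiprobable cells.

*MSC:* 62G10; 60F10

*Keywords:* Large deviations; Goodness-of-fit; Total variation; Binomial distribution; I-divergence; $\chi^2$-divergence

## 1. Introduction

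A distribution $\mu$ on $\mathbb R^d$ can be tested by comparing it with the empirical measure $\mu_n$ of a sample on a finite Borel partition $\{A_{n,1},\dots,A_{n,m_n}\}$. Throughout, the sample $X_1,\dots,X_n$ is independent with common law $\mu$. The comparison may be made with the *$L_1$ error*

$$J_n=\sum_{j=1}^{m_n}|\mu(A_{n,j})-\mu_n(A_{n,j})|$$

of Györfi and van der Meulen (1991), with the *information divergences*

$$I_n=\sum_{j=1}^{m_n}\mu_n(A_{n,j})\log\frac{\mu_n(A_{n,j})}{\mu(A_{n,j})},\qquad \tilde I_n=\sum_{j=1}^{m_n}\mu(A_{n,j})\log\frac{\mu(A_{n,j})}{\mu_n(A_{n,j})},$$

or with the *Pearson* and *Neyman statistics*

$$\chi_n^2=\sum_{j=1}^{m_n}\frac{(\mu(A_{n,j})-\mu_n(A_{n,j}))^2}{\mu(A_{n,j})},\qquad \tilde\chi_n^2=\sum_{j=1}^{m_n}\frac{(\mu(A_{n,j})-\mu_n(A_{n,j}))^2}{\mu_n(A_{n,j})}.$$

We use the conventions $0\log(0/t)=0$ for $t\ge0$ and $t/0=\infty$ for $t>0$.

Tail probabilities of such statistics enter the calculation of exact slopes (Bahadur, 1971). They were studied by Beirlant, Devroye, Györfi and Vajda (2001), cited below as BDGV, whose main result is the rate for $J_n$. The proof in BDGV applies the estimate of Sanov (1957) on $m_n$ letters, passes from empirical distributions to arbitrary ones, and minimizes the I-divergence by the information processing theorem. This minimization was examined further by Berend et al. (2014). Biau and Györfi (2005), in a paper on the two-sample problem, derived the rate in another way, from Scheffé's identity, moment generating functions and the Gärtner–Ellis theorem.

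The argument closest to ours is that of Weissman et al. (2003). They bound the tail of $J_n$ from above by summing Chernoff's bound over all unions of cells. The same union bound underlies the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner, 1996, Appendix A.6), and we borrow it from these sources.

Our simplification is to write $\{J_n>\varepsilon\}$ exactly as a union of binomial *point* events. Their probabilities are explicit, and there are so few of them that the likeliest one determines the rate. Thus one estimate gives both bounds. It replaces Chernoff's bound and the separate Cramér-type lower bound that would have to accompany it, and it needs no Legendre transform or minimization over a simplex. The ingredients are classical, and all are proved below.

Section 2 contains the complete proof of the main theorem. Sections 3 and 4 treat the other four statistics. The theorems are numbered as in BDGV.

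## 2. The $L_1$ error

For $r,q\in[0,1]$ put

$$D(r\|q)=r\log\frac rq+(1-r)\log\frac{1-r}{1-q}.$$

**Theorem 1.** *Suppose that*

$$\lim_{n\to\infty}\max_j\mu(A_{n,j})=0 \tag{1}$$

*and*

$$\lim_{n\to\infty}\frac{m_n}{n}=0. \tag{2}$$

*Then, for every $0<\varepsilon<2$,*

$$\lim_{n\to\infty}\frac1n\log \mathbf P\{J_n>\varepsilon\}=-g(\varepsilon),\qquad\text{where}\quad g(\varepsilon)=\inf_{0<p<1-\varepsilon/2}D(p\,\|\,p+\varepsilon/2).$$

Since $D(r\|r)=0$ and

$$\frac{\partial}{\partial q}D(r\|q)=\frac{q-r}{q(1-q)},\qquad 0<q<1, \tag{3}$$

the function $q\mapsto D(r\|q)$ is nonnegative, and it increases for $q\ge r$. We also need the following standard estimate (see Cover and Thomas, 2006, Theorem 11.1.4).

**Lemma 1.** *For every Borel set $A$ and every $r\in\{0,1/n,\dots,1\}$,*

$$\frac{1}{n+1}\,e^{-nD(r\|\mu(A))}\le \mathbf P\{\mu_n(A)=r\}\le e^{-nD(r\|\mu(A))}.$$

**Proof.** Put $k=nr$ and $b(q)=\binom nk q^k(1-q)^{n-k}$. The probability in question is $b(\mu(A))$, and by the definition of $D$,

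$$b(q)=b(r)\,e^{-nD(r\|q)}.$$

In particular $b$ is largest at $r$, so the beta integral gives $1\ge b(r)\ge\int_0^1b(q)\,dq=1/(n+1)$. □

**Proof of Theorem 1.** The differences $\mu(A_{n,j})-\mu_n(A_{n,j})$ sum to zero, so the positive ones sum to $J_n/2$. This is Scheffé's identity: $J_n/2$ is the maximum of $\mu(A)-\mu_n(A)$ over all unions $A$ of cells.

Call a pair $(A,r)$ *admissible* if $A$ is a union of cells, $r\in\{0,1/n,\dots,1\}$, and $\mu(A)>r+\varepsilon/2$. Then

$$\{J_n>\varepsilon\}=\bigcup_{(A,r)\text{ admissible}}\{\mu_n(A)=r\},$$

a union of at most $(n+1)2^{m_n}$ events. If $\gamma_n$ is the least value of $D(r\|\mu(A))$ over admissible pairs, Lemma 1 therefore gives

$$\frac1{n+1}\,e^{-n\gamma_n}\le \mathbf P\{J_n>\varepsilon\}\le (n+1)2^{m_n}e^{-n\gamma_n}. \tag{4}$$

By (2), it suffices to show that $\gamma_n\to g(\varepsilon)$.

Every admissible pair has $r<1-\varepsilon/2$ and, by (3),

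$$D(r\|\mu(A))\ge D(r\,\|\,r+\varepsilon/2)\ge g(\varepsilon),$$

where for $r=0$ the last step follows by continuity. Hence $\gamma_n\ge g(\varepsilon)$.

Conversely, fix $0<p<1-\varepsilon/2$. Add cells one at a time until their union $B_n$ first has measure greater than $p+\varepsilon/2$. Then $(B_n,\lfloor np\rfloor/n)$ is admissible, and $\mu(B_n)\to p+\varepsilon/2$ by (1). Hence

$$\gamma_n\le D\big(\lfloor np\rfloor/n\,\big\|\,\mu(B_n)\big)\to D(p\,\|\,p+\varepsilon/2).$$

Taking the infimum over $p$ gives $\limsup_n\gamma_n\le g(\varepsilon)$. □

**Remark 1.** BDGV assume (1) and the stronger condition

$$\lim_{n\to\infty}\frac{m_n\log n}{n}=0, \tag{5}$$

so Theorem 1 contains their statement. We do not claim the relaxation to (2) as new, since the method of Biau and Györfi (2005) also works under that condition. Boundedness of $m_n/n$ would not suffice. With $2n$ equiprobable cells, at least half are empty and $J_n\ge1$ for every sample.

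**Remark 2.** Integrating (3) and using $q(1-q)\le1/4$ gives Pinsker's bound $g(\varepsilon)\ge\varepsilon^2/2$. In particular $g(\varepsilon)>0$.

## 3. The information divergence

The limit for $I_n$ is due to Kallenberg (1985) and Quine and Robinson (1985). We recall a proof, because its upper bound is used in Section 4.

**Theorem 2.** *If* (1) *and* (5) *hold, then for every $\varepsilon>0$*

$$\lim_{n\to\infty}\frac1n\log\mathbf P\{I_n>\varepsilon\}=-\varepsilon.$$

**Proof.** The vector of cell frequencies has at most $(n+1)^{m_n}$ possible values $\tau$. By the multinomial formula, the probability of $\tau$ is $\exp\{-n\sum_j\tau_j\log(\tau_j/\mu(A_{n,j}))\}$ times the probability that $\tau$ would have if the cell probabilities were $\tau_j$. The second factor is at most one, so for all $t>0$

$$\mathbf P\{I_n\ge t\}\le(n+1)^{m_n}e^{-nt}. \tag{6}$$

With (5), this gives the upper bound.

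For the lower bound, fix $0<q<e^{-\varepsilon}$ and choose, as before, unions of cells $B_n$ with $\mu(B_n)\to q$. The whole sample falls in $B_n$ with probability $\mu(B_n)^n$. On that event Jensen's inequality gives $I_n\ge-\log\mu(B_n)$, which exceeds $\varepsilon$ for large $n$. The lower limit is thus at least $\log q$, and we let $q\uparrow e^{-\varepsilon}$. □

The remaining three theorems concern equiprobable cells:

$$\mu(A_{n,j})=\frac1{m_n}\quad(1\le j\le m_n),\qquad m_n\to\infty. \tag{7}$$

The requirement $m_n\to\infty$ is not listed in the corresponding statements of BDGV, but each of their proofs uses it. From here on we write $m=m_n$ and

$$x_j=m\,\mu_n(A_{n,j}),\qquad h(x)=x\log x-x+1.$$

The function $h$ decreases from $1$ to $0$ on $[0,1]$ and increases on $[1,\infty)$.

**Theorem 3.** *If* (5) *and* (7) *hold, then for every $\varepsilon>0$*

$$\lim_{n\to\infty}\frac{m_n}{n}\log\mathbf P\{\tilde I_n>\varepsilon\}=-1.$$

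**Proof.** If the first cell is empty then $\tilde I_n=\infty$. Also $\tilde I_n\le\tilde\chi_n^2$, because $\log t\le t-1$. Therefore

$$(1-1/m)^n\le\mathbf P\{\tilde I_n>\varepsilon\}\le\mathbf P\{\tilde\chi_n^2>\varepsilon\}. \tag{8}$$

Since $m\log(1-1/m)\to-1$, it is enough to prove

$$\limsup_{n\to\infty}\frac mn\log\mathbf P\{\tilde\chi_n^2>\varepsilon\}\le-1. \tag{9}$$

Fix $0<\delta<\min(1,2/\varepsilon)$. If every $x_j$ exceeds $\delta$, then $|1-x_j|/x_j\le1/\delta$, and so

$$\tilde\chi_n^2=\frac1m\sum_j\frac{(1-x_j)^2}{x_j}\le\frac1{\delta m}\sum_j|1-x_j|=\frac{J_n}{\delta}.$$

For $0\le x\le\delta$, applying $\log t\ge1-1/t$ to the second term of $D$ gives

$$D(x/m\,\|\,1/m)\ge h(x)/m\ge h(\delta)/m.$$

Summing Lemma 1 over the cells and over the possible values $x_j\le\delta$, we obtain

$$\mathbf P\{\tilde\chi_n^2>\varepsilon\}\le m(n+1)e^{-nh(\delta)/m}+\mathbf P\{J_n>\delta\varepsilon\}.$$

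By (5), $m/n$ times the logarithm of the first term tends to $-h(\delta)$. For the second term the same quantity tends to $-\infty$, by Theorem 1, Remark 2 and $m\to\infty$. The upper limit in (9) is thus at most $-h(\delta)$. Now let $\delta\downarrow0$. □

**Remark 3.** BDGV prove Theorem 3 under the stronger condition $m_n^2\log n/n\to0$, by determining the shape of a minimizing distribution. The proof above avoids that analysis. A related truncation near zero, used to compare a divergence with the $L_1$ distance, appears in Harremoës and Vajda (2010, proof of Theorem 7).

## 4. The $\chi^2$-divergence

The limit for Pearson's statistic is due to Quine and Robinson (1985). The comparison of $I_n$ with $\chi_n^2$ used below is a known device for bounded likelihood ratios (see Sason and Verdú, 2016).

**Theorem 4.** *If* (7) *holds and $m_n^{3/2}\log n/(n\log m_n)\to0$, then for every $\varepsilon>0$*

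$$\lim_{n\to\infty}\frac{\sqrt{m_n}}{n\log m_n}\log\mathbf P\{\chi_n^2>\varepsilon\}=-\frac{\sqrt\varepsilon}{2}.$$

**Proof.** Put $c_n=n\log m/\sqrt m$ and $M=1+\sqrt{\varepsilon m}$. The growth condition says that $m\log n=o(c_n)$. We have

$$I_n=\frac1m\sum_jh(x_j),\qquad\chi_n^2=\frac1m\sum_j(x_j-1)^2,$$

and Taylor's formula shows that

$$\frac{h(x)}{(x-1)^2}=\int_0^1\frac{1-t}{1+t(x-1)}\,dt$$

decreases in $x\ge0$.

Suppose that $\chi_n^2>\varepsilon$. If all $x_j\le M$, then $I_n\ge\varepsilon h(M)/(M-1)^2=h(M)/m$. If some $x_j>M$, that cell alone gives $I_n\ge h(M)/m$. Hence, by (6),

$$\log\mathbf P\{\chi_n^2>\varepsilon\}\le m\log(n+1)-\frac{nh(M)}{m}=-\Big(\frac{\sqrt\varepsilon}{2}+o(1)\Big)c_n.$$

For the lower bound, let $r$ be the least multiple of $1/n$ above $M/m$. The growth condition implies $\sqrt m/n\to0$, so $r\sim\sqrt{\varepsilon/m}$, and $r<1$ for large $n$. The event $\mu_n(A_{n,1})=r$ forces $\chi_n^2>\varepsilon$. Since $r>1/m$, we have $D(r\|1/m)\le r\log(mr)$, and Lemma 1 yields

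$$\log\mathbf P\{\chi_n^2>\varepsilon\}\ge-\log(n+1)-nr\log(mr)=-\Big(\frac{\sqrt\varepsilon}{2}+o(1)\Big)c_n.\qquad\square$$

**Theorem 5.** *If* (5) *and* (7) *hold, then for every $\varepsilon>0$*

$$\lim_{n\to\infty}\frac{m_n}{n}\log\mathbf P\{\tilde\chi_n^2>\varepsilon\}=-1.$$

**Proof.** Combine (8) and (9). □

**Remark 4.** The inequality $\tilde I_n\le\tilde\chi_n^2$ transfers an upper bound on the tail from $\tilde\chi_n^2$ to $\tilde I_n$. The last display in the proof of Theorem 5 in BDGV uses it in the opposite direction. Estimate (9) supplies that step.
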